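# A merit function common to all penalty weights: quasi-normality and incremental augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-normality constraint qualification bounds multipliers whose signs agree with those of the constraints at one and the same point. We ask whether a bound survives when the constraints are penalized at different iterations, in any order and with unrelated weights. For continuously differentiable constraints, and for steps that obey a natural stability restriction, we prove that this happens exactly under quasi-normality. The reason is that quasi-normality is equivalent to the local existence of one Lipschitz merit function that every such step decreases by at least the size of its multiplier. We apply this to a safeguarded augmented Lagrangian method that takes a single gradient step per iteration, using an arbitrary subset of the constraints with individual penalty parameters. Suppose that the stepsizes vanish and are not summable, the penalty parameters diverge, the iterates are bounded, and all accumulation points are feasible and quasi-normal. Then at least one accumulation point is KKT, and all of them are if the data are of class $C^n$. We also give sufficient conditions for boundedness and feasibility. Examples show that neither the error bound condition nor the PAKKT-regular condition can replace quasi-normality.

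**Key words.** quasi-normality, merit functions, augmented Lagrangian methods, incremental methods, constraint qualifications

**AMS subject classifications.** 90C30, 90C46, 65K05

## 1. Introduction

We study the problem

$$\text{(P)}\qquad \min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$. Its feasible set is denoted by $X$.

An external penalty method gives each constraint a multiplier with the sign of its violation. Andreani, Fazzio, Schuverdt, and Secchin [2] built the *positive approximate KKT* (PAKKT) condition on this observation. They used it to show that the safeguarded augmented Lagrangian method has bounded multipliers under the quasi-normality constraint qualification (CQ) of Hestenes [12]. They obtained KKT limit points under a weaker CQ, called PAKKT-regular, which covers both quasi-normality and the cone continuity (AKKT-regular) property. They also suggested that other penalty-based methods should reach PAKKT points.

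For the safeguarded method itself, the theory has since moved beyond quasi-normality. A relaxed version of it suffices for bounded multipliers [4]. When the constraints have locally Lipschitz derivatives, this version is equivalent to the error bound condition, which is the weakest CQ with that property [3]. See [14] for composite problems.

All these results examine one point at a time. A subproblem is solved almost to stationarity, and all multipliers are compared with the constraints at its solution. This leads to the following question.

*Does the control of signs still bound the multipliers when it is spread over time, so that each constraint has the correct sign only at the iteration in which it is used?*

This situation arises when constraints are sampled or visited in turn, or when each has its own penalty parameter and only one gradient step is taken per subproblem. The pointwise argument no longer applies, because steps taken at different points may cancel. Familiar merit functions do not help either. Even for linear constraints, a step on one constraint may increase the total violation, and it may decrease the distance to $X$ only by an amount quadratic in its length.

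We show that quasi-normality is exactly the condition under which the answer is yes (Theorem 2.5). Near a quasi-normal point there is a single Lipschitz function, comparable to the infeasibility, that decreases along every stable penalty step by at least the size of the multiplier. The accumulated multiplier is therefore bounded by a constant times the sum of the initial infeasibility and all other displacements. Conversely, such a bound implies quasi-normality.

From this we derive the convergence of an incremental augmented Lagrangian method (Theorems 3.1 and 3.2). For this method, the two branches of CQs joined in [2] behave differently. Under our stepsize and penalty assumptions, a feasible quasi-normal limit is a KKT point. A limit that satisfies the error bound and AKKT-regular conditions may fail to be even an approximate KKT (AKKT) point. Thus the result cannot be obtained by showing that the method reaches PAKKT points.

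The closest earlier results concern linear or convex constraints. Projections onto finitely many affine subspaces, taken in any order, have bounded orbits [1, 16]. Extensions to polyhedra and to perturbed iterations appear in [6, 19]. For linear subspaces the orbits have finite length [11]. Our Lemma 2.4 is a dual form of this linear theory, and the convex body in its proof follows a construction known from polyhedral Skorokhod and hysteresis problems [10, 15]. Nonconvex projection methods with cyclic or quasi-cyclic control are studied in [8], and convex optimization with randomly sampled constraints in [18, 20]. Quasi-normality is known to imply an error bound [17]. We are not aware of an earlier characterization of it by a merit function or by accumulated multipliers.

Section 2 contains the characterization, and section 3 applies it to the algorithm. Section 4 compares quasi-normality with other CQs, and section 5 lists open questions.

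**Notation.**

- $\|\cdot\|$ is the Euclidean norm and $\mathcal B(x,\delta)$ is a closed ball. The positive part of a vector $y$ is $y_+$.
- We put $c=(h,-h,g):\mathbb R^n\to\mathbb R^q$, so that $X=\{x\mid c(x)\le0\}$. We write $\nabla c(x)\nu=\sum_j\nu_j\nabla c_j(x)$.
- $\Phi(x)=\|c(x)_+\|_\infty$ measures infeasibility. The *error bound condition* at $x^*\in X$ means that $\operatorname{dist}(x,X)\le\kappa\Phi(x)$ near $x^*$ for some $\kappa$.

## 2. Sign-controlled sequences

We first state quasi-normality in terms of $c$.

**Definition 2.1** (see [12]). A point $x^*\in X$ is *quasi-normal* if no nonzero $\nu\in\mathbb R^q_+$ has both of the following properties:

1. $\nabla c(x^*)\nu=0$;
2. arbitrarily close to $x^*$ there are points $x$ with $c_j(x)>0$ for all $j$ such that $\nu_j>0$.

The indexes in item 2 are necessarily active at $x^*$, and they cannot include both $h_i$ and $-h_i$. Hence this agrees with [2, Definition 3.3].

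Throughout the paper, $\theta\in(0,2)$ is fixed.

**Definition 2.2.** A vector $\nu\in\mathbb R^q_+$ is *admissible at $x$* if there are weights $w_j\ge0$ such that

$$\nu_j=w_j\,c_j(x)_+\ \text{ for all } j,\qquad \sum_j w_j\|\nabla c_j(x)\|^2\le\theta. \tag{1}$$

A sequence $\{x^k\}$ is *sign-controlled*, with multipliers $\nu^k$ and inputs $e^k\in\mathbb R^n$, if each $\nu^k$ is admissible at $x^k$ and

$$x^{k+1}=x^k-\nabla c(x^k)\nu^k+e^k .$$

Apart from the input, this is a gradient step on $\frac12\sum_jw_jc_j(x)_+^2$. The weights may vanish and may change freely with $k$, subject only to the stability restriction in (1).

For the next two lemmas and the proof of Theorem 2.5, we translate so that $x^*=0$. We also delete the components of $c$ that are inactive at $x^*$, since they are negative nearby. Let $a_j=\nabla c_j(0)$, and let $A$ be the matrix with rows $a_j^t$.

The first lemma makes the linearized constraints consistent without changing any sign. Its use of minimal dependent sets is in the spirit of [5].

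**Lemma 2.3.** *Suppose that the origin is quasi-normal. Let $\varepsilon\in(0,1)$ and*

$$b_j(x)=c_j(x)-\varepsilon|c_j(x)|. \tag{2}$$

*Then the system $Ad\ge b(x)$ has a solution $d$ for every $x$ close enough to the origin.*

*Proof.* By Farkas' lemma, we need $\nu^tb(x)\le0$ for all $\nu$ in the cone $\{\nu\ge0\mid A^t\nu=0\}$. This cone is generated by its finitely many extreme rays, so it is enough to treat one generator $\nu$.

Choose an index $l$ in the support of $\nu$, and let $J$ be the rest of the support, possibly empty. The vectors $a_j$, $j\in J$, are linearly independent. Otherwise, a small multiple of a dependence among them could be both added to and subtracted from $\nu$ within the cone, contradicting extremality. By the inverse function theorem, we can complete $y=(c_j(x))_{j\in J}$ to $C^1$ coordinates $(y,z)$ centered at the origin. Put $E(y,z)=\nu^tc(x)$. Then $\nabla E(0,0)=0$.

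We claim that $E(0,z)\le0$ for all small $z$. If $E(0,z)>0$, then $c_l>0$ at $(0,z)$. At the point $((t,\dots,t),z)$ with small $t>0$, all constraints in the support of $\nu$ are then positive. Quasi-normality excludes this for small $z$.

Near the origin we have $|\partial E/\partial y_j|\le\varepsilon\nu_j$ for $j\in J$. Therefore

$$\nu^tc(x)\le E(y,z)-E(0,z)\le\varepsilon\sum_{j\in J}\nu_j|c_j(x)|,$$

which gives $\nu^tb(x)\le0$. ∎

The second lemma involves only the matrix $A$.

**Lemma 2.4.** *For each $\tau\in(0,2)$ there is a norm $N$ on $\mathbb R^n$ such that*

$$N(d-A^t\nu)\le N(d)-\|\nu\|_1$$

*whenever $\nu\ge0$, $a_j^td>0$ for all $j$ with $\nu_j>0$, and*

$$\sum_{j:\,\nu_j>0}\frac{\nu_j\|a_j\|^2}{a_j^td}\le\tau. \tag{3}$$

*Proof.* We may discard the zero rows of $A$. Define the relaxed projections

$$T_j\xi=\xi-\tau\,\frac{a_j^t\xi-1}{\|a_j\|^2}\,a_j .$$

We first construct a convex body that every $T_j$ maps into itself.

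Let $\mathcal F$ be the finite family of all intersections of the hyperplanes $a_j^\perp$, including $\mathbb R^n$. Let $P_F$ be the orthogonal projector onto $F\in\mathcal F$. For a constant $\Gamma>0$ specified below, set $\eta_0=0$ and $\eta_{i+1}=\eta_i+\Gamma(1+\eta_i)$. Take $R>\sqrt{\eta_n}$ and define

$$Q=\{\xi\mid \|P_F\xi\|^2\le R^2-\eta_{\operatorname{codim}F}\ \text{ for all }F\in\mathcal F\}.$$

This set is compact, convex, and symmetric, and it has the origin in its interior.

Let $\xi\in Q$ and $\xi'=T_j\xi$. Suppose that $\|P_F\xi'\|^2>R^2-\eta_i$ for some $F\in\mathcal F$ of codimension $i$. Then $P_Fa_j\ne0$, since otherwise $P_F\xi'=P_F\xi$. Put $s=a_j^t\xi$ and $s'=a_j^t\xi'=(1-\tau)s+\tau$. Since $\xi'-\xi$ is parallel to $a_j$ and $\|\xi\|\le R$,

$$\|\xi'-P_F\xi'\|^2+\frac{s^2-s'^2}{\|a_j\|^2}=\|\xi\|^2-\|P_F\xi'\|^2<\eta_i .$$

The expression $s^2-s'^2$ is a quadratic polynomial in $s$ with leading coefficient $\tau(2-\tau)>0$. Hence $s^2$, $s'^2$, and $\|\xi'-P_F\xi'\|^2$ are all at most $C(1+\eta_i)$, where $C$ depends only on $A$ and $\tau$. As $\mathcal F$ is finite, there is a constant $\Gamma$, also depending only on $A$ and $\tau$, such that

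$$\frac{(a_j^tP_F\xi')^2}{\|P_Fa_j\|^2}=\frac{\big(s'-a_j^t(\xi'-P_F\xi')\big)^2}{\|P_Fa_j\|^2}\le\Gamma(1+\eta_i).$$

This is our choice of $\Gamma$.

The subspace $F'=F\cap a_j^\perp\in\mathcal F$ has codimension $i+1$, and $P_{F'}\xi'=P_{F'}\xi$. Moreover, $F$ is the orthogonal sum of $F'$ and the line spanned by $P_Fa_j$. Thus

$$\|P_F\xi'\|^2\le R^2-\eta_{i+1}+\Gamma(1+\eta_i)=R^2-\eta_i,$$

a contradiction. We conclude that $T_jQ\subset Q$.

Now let $N(d)=\max_{\xi\in Q}d^t\xi$ and $\ell_j=\tau a_j^td/\|a_j\|^2$. Maximizing the identity $(d-\ell_ja_j)^t\xi+\ell_j=d^tT_j\xi$ over $\xi\in Q$ gives

$$N(d-\ell_ja_j)\le N(d)-\ell_j .$$

By (3), the numbers $\nu_j/\ell_j$, for $j$ in the support of $\nu$, have sum at most one. So $d-A^t\nu$ is a convex combination of $d$ and the points $d-\ell_ja_j$, the latter with coefficients $\nu_j/\ell_j$. The result follows from the convexity of $N$. ∎

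We can now answer the question posed in the introduction.

**Theorem 2.5.** *For $x^*\in X$ and $\theta\in(0,2)$, the following statements are equivalent.*

(a) *$x^*$ is quasi-normal.*

(b) *There are $\delta,\kappa>0$ and a Lipschitz function $V:\mathbb R^n\to\mathbb R_+$ such that, for all $x\in\mathcal B(x^*,\delta)$ and all $\nu$ admissible at $x$,*

$$\kappa^{-1}\Phi(x)\le V(x)\le\kappa\Phi(x)\qquad\text{and}\qquad V(x-\nabla c(x)\nu)\le V(x)-\|\nu\|_1 .$$

(c) *There are $\delta,\kappa>0$ such that, for all $K\ge1$, every sign-controlled sequence with $x^0,\dots,x^{K-1}\in\mathcal B(x^*,\delta)$ satisfies*

$$\sum_{k<K}\|\nu^k\|_1\le\kappa\Big(\Phi(x^0)+\sum_{k<K}\|e^k\|\Big). \tag{4}$$

*Proof.* (a) ⇒ (b). If no constraint is active, take $V=0$. Otherwise, fix $\tau\in(\theta,2)$ and let $N$ be given by Lemma 2.4. On the set $D$ of vectors $b$ for which $Ad\ge b$ is solvable, define

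$$W(b)=\min\{N(d)\mid Ad\ge b\}.$$

Hoffman's bound [13] states that, for $b\in D$, the distance from any $d$ to $\{d'\mid Ad'\ge b\}$ is at most $H\|(b-Ad)_+\|_\infty$, where $H$ depends only on $A$. Together with the equivalence of norms, it gives $L>0$ such that, for all $b,b'\in D$,

$$|W(b)-W(b')|\le L\|b-b'\|_\infty,\qquad L^{-1}\|b_+\|_\infty\le W(b)\le L\|b_+\|_\infty. \tag{5}$$

Put $G=1+\max_j\|a_j\|$. Choose $\varepsilon\in(0,1)$ with $\theta\le\tau(1-\varepsilon)^2$ and $6LG^2\varepsilon\le1$, and define $b(x)$ by (2). By Lemma 2.3 and continuity, there is $r>0$ such that the deleted constraints are negative on $\mathcal B(0,r)$ and, on this ball,

$$b(x)\in D,\qquad \|\nabla c_j(x)-a_j\|\le\varepsilon,\qquad \|\nabla c_j(x)\|^2\ge(1-\varepsilon)\|a_j\|^2 .$$

Set $V(x)=2W(b(x))$ on $\mathcal B(0,r)$, and extend $V$ to $\mathbb R^n$ by composing with the projection onto the ball. By (5), $V$ is Lipschitz. It is comparable to $\Phi$ on the ball because $\|b(x)_+\|_\infty=(1-\varepsilon)\Phi(x)$.

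Let $\nu$ be admissible at $x\in\mathcal B(0,r)$, and let $d$ attain $W(b(x))$. If $\nu_j>0$, then $a_j^td\ge(1-\varepsilon)c_j(x)>0$. Hence

$$\sum_{j:\,\nu_j>0}\frac{\nu_j\|a_j\|^2}{a_j^td}\le\frac{1}{(1-\varepsilon)^2}\sum_jw_j\|\nabla c_j(x)\|^2\le\tau .$$

The vector $d-A^t\nu$ solves the system with right-hand side $b'=b(x)-AA^t\nu$. So $b'\in D$ and, by Lemma 2.4,

$$W(b')\le W(b(x))-\|\nu\|_1. \tag{6}$$

In particular, $\|\nu\|_1\le L\Phi(x)$. The point $x^+=x-\nabla c(x)\nu$ satisfies $\|x^+-x\|\le G\|\nu\|_1$. It therefore belongs to $\mathcal B(0,r)$ whenever $\|x\|\le\delta$, for a small $\delta\in(0,r]$ independent of $\nu$.

Each function $b_j(x)-a_j^tx$ is Lipschitz on $\mathcal B(0,r)$ with constant $\varepsilon(1+G)\le2\varepsilon G$. Also, $\|x^+-x+A^t\nu\|\le\varepsilon\|\nu\|_1$. Consequently,

$$\|b(x^+)-b'\|_\infty\le\|b(x^+)-b(x)-A(x^+-x)\|_\infty+\|A(x^+-x+A^t\nu)\|_\infty\le3\varepsilon G^2\|\nu\|_1 .$$

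By (5), (6), and the choice of $\varepsilon$, we obtain $W(b(x^+))\le W(b(x))-\frac12\|\nu\|_1$. This proves (b).

(b) ⇒ (c). If $L_V$ is a Lipschitz constant of $V$, then

$$V(x^{k+1})\le V(x^k)-\|\nu^k\|_1+L_V\|e^k\|\qquad(k<K).$$

Sum these inequalities and use $V(x^K)\ge0$ and $V(x^0)\le\kappa\Phi(x^0)$.

(c) ⇒ (a). Suppose that $\nu$ has both properties in Definition 2.1, with $\|\nu\|_1=1$. Choose $x\in\mathcal B(x^*,\delta)$ as in item 2, so close to $x^*$ that $\kappa\|\nabla c(x)\nu\|<1$. For small $t>0$, the vector $t\nu$ is admissible at $x$. The constant sequence $x^k=x$ is then sign-controlled with inputs $e^k=t\nabla c(x)\nu$. Inequality (4) becomes

$$Kt\le\kappa\Phi(x)+Kt\,\kappa\|\nabla c(x)\nu\|,$$

which is false for large $K$. ∎

The range of $\theta$ cannot be enlarged. For the single constraint $x=0$ in $\mathbb R$, the value $\theta=2$ would allow $x^{k+1}=-x^k$ with zero inputs, and (4) would fail.

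Applied to constant sequences, (4) gives $\|\nu\|_1\le\kappa\|\nabla c(x)\nu\|$ for every $\nu\ge0$ supported on the violated constraints. This is the pointwise estimate behind the bounded multipliers in [2, Corollary 4.8].

The next result removes the assumption that the iterates remain in a given ball.

**Corollary 2.6.** *Let $Z\subset X$ be a nonempty compact set of quasi-normal points. There are $r,\kappa>0$ such that, for all $K\ge1$, every sign-controlled sequence with*

$$\operatorname{dist}(x^0,Z)\le r\qquad\text{and}\qquad\beta:=\Phi(x^0)+\sum_{k<K}\|e^k\|\le r$$

*satisfies*

$$\sum_{k<K}\big(\|\nu^k\|_1+\|x^{k+1}-x^k\|\big)\le\kappa\beta .$$

*Proof.* For $z\in Z$, take $\delta_z,\kappa_z$ from Theorem 2.5(c), and let $G_z$ bound all $\|\nabla c_j\|$ on $\mathcal B(z,\delta_z)$. Cover $Z$ by finitely many balls $\mathcal B(z,\delta_z/3)$. Choose $r$ such that $(G_z\kappa_z+1)r\le\delta_z/3$ for each of them. Then $\|x^0-z\|\le2\delta_z/3$ for one of the centers $z$.

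If $l\le K$ and $x^0,\dots,x^{l-1}\in\mathcal B(z,\delta_z)$, then (4) gives

$$\sum_{k<l}\|x^{k+1}-x^k\|\le(G_z\kappa_z+1)\beta\le\delta_z/3 .$$

Thus $x^l\in\mathcal B(z,\delta_z)$. By induction, both this estimate and (4) hold for $l=K$. ∎

In particular, admissible steps without inputs, started close to a quasi-normal point, have total length at most $\kappa\Phi(x^0)$, whatever their order. Their limit satisfies every constraint whose weights have infinite sum, since otherwise its multipliers would not be summable.

## 3. Convergence of an incremental augmented Lagrangian method under quasi-normality

The following method takes one gradient step on the Powell–Hestenes–Rockafellar augmented Lagrangian of a subset of the constraints.

**Algorithm 1.** Incremental augmented Lagrangian method.

Take $x^0\in\mathbb R^n$, $\theta\in(0,2)$, and a safeguard $M\ge0$. For $k=0,1,\dots$, perform the following steps.

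*Step 1.* (Select constraints and parameters.) Choose sets $E_k\subset\{1,\dots,m\}$ and $I_k\subset\{1,\dots,p\}$. For $i\in E_k$ and $j\in I_k$, choose penalty parameters $\rho_i^k,\sigma_j^k>0$ and estimates $\bar\lambda_i^k\in[-M,M]$, $\bar\mu_j^k\in[0,M]$. Choose $\alpha_k>0$ such that

$$\alpha_k\Big(\sum_{i\in E_k}\rho_i^k\|\nabla h_i(x^k)\|^2+\sum_{j\in I_k}\sigma_j^k\|\nabla g_j(x^k)\|^2\Big)\le\theta. \tag{7}$$

*Step 2.* (Form the multipliers.) For the selected constraints, set

$$\lambda_i^k=\bar\lambda_i^k+\rho_i^kh_i(x^k),\qquad \mu_j^k=\big(\bar\mu_j^k+\sigma_j^kg_j(x^k)\big)_+ .$$

Set all other multipliers to zero.

*Step 3.* (Move.) With a possible gradient error $\zeta^k$, set

$$x^{k+1}=x^k-\alpha_k\big(\nabla f(x^k)+\zeta^k+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\big).$$

We use the following hypothesis.

**Assumption A.** The stepsizes satisfy $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. The smallest penalty parameter used at iteration $k$ tends to infinity, with $\min\emptyset=\infty$. The errors $\zeta^k$ are bounded, and $\sum_k\alpha_k\zeta^k$ converges.

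The last requirement holds almost surely for uniformly bounded martingale differences and deterministic stepsizes with $\sum_k\alpha_k^2<\infty$. No statistical assumption is made on $E_k$ and $I_k$.

To connect the method with section 2, give the weight $\alpha_k\sigma_j^k$ to each selected $g_j$. For each selected $h_i$, give the weight $\alpha_k\rho_i^k$ to whichever of $h_i$ and $-h_i$ is positive at $x^k$, if any. By (7), the resulting vector $\nu^k$ is admissible. Since $0\le(\bar\mu+t)_+-t_+\le\bar\mu$ for $\bar\mu\ge0$, Step 3 can be written as

$$x^{k+1}=x^k-\alpha_k\big(\nabla f(x^k)+\zeta^k\big)-\nabla c(x^k)\omega^k,\qquad \omega^k=\nu^k+\alpha_ku^k,\quad u^k\in[0,M]^q. \tag{8}$$

The component of $\omega^k$ associated with $g_j$ is $\alpha_k\mu_j^k$. The difference of the components associated with $h_i$ and $-h_i$ is $\alpha_k\lambda_i^k$. Hence $\{x^k\}$ is sign-controlled. As long as $x^k$ and $\zeta^k$ lie in given bounded sets, its inputs satisfy

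$$\|e^k\|\le C_0\alpha_k \tag{9}$$

for a constant $C_0>0$.

### 3.1. Averaged multipliers and KKT points

Put $t_k=\sum_{i<k}\alpha_i$.

**Theorem 3.1.** *Let Algorithm 1 generate a bounded sequence under Assumption A, and let $\Omega$ be its set of accumulation points. Suppose that every point of $\Omega$ is feasible and quasi-normal. Then the following statements hold.*

1. *There are $C$ and $k_0$ such that, for $l>k\ge k_0$,*
$$\sum_{i=k}^{l-1}\alpha_i\|(\lambda^i,\mu^i)\|_1\le C\big(\Phi(x^k)+t_l-t_k\big).$$
2. *Every minimizer of $f$ over $\Omega$ is a KKT point of* (P). *In particular, if $\{x^k\}$ converges, its limit is a KKT point.*
3. *If the values of $f$ at the KKT points in $\Omega$ form a set with empty interior, then $\{f(x^k)\}$ converges and every point of $\Omega$ is KKT. This is always the case when $f$, $h$, and $g$ are of class $C^n$.*

*Proof.* We have $\operatorname{dist}(x^k,\Omega)\to0$ and $\Phi(x^k)\to0$. Apply Corollary 2.6 with $Z=\Omega$, and put $T=r/(2C_0)$. By (8) and (9), there is $C$ such that

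$$\sum_{i=k}^{l-1}\big(\|\omega^i\|_1+\|x^{i+1}-x^i\|\big)\le C\big(\Phi(x^k)+t_l-t_k\big) \tag{10}$$

for all large $k$ and all $l>k$ with $t_l-t_k\le T$.

For large indexes we also have $\alpha_i\le T/2$ and $\Phi(x^i)\le T/2$. A longer range of indexes can thus be cut into pieces whose stepsizes sum to at most $T$ and, except for the last piece, to at least $T/2$. The infeasibility at the start of each piece after the first is at most the stepsize sum of the preceding piece. So (10) holds for all $l>k\ge k_0$ after doubling $C$. This proves item 1.

Next, let $x^{k_s}\to\bar x$ with $k_s\to\infty$. Define piecewise linear curves $\gamma_s$ and $\pi_s$ by the nodal values

$$\gamma_s(t_l-t_{k_s})=x^l,\qquad \pi_s(t_l-t_{k_s})=\sum_{i=k_s}^{l-1}\omega^i\qquad(l\ge k_s).$$

By (10), their increments between any two times $t,t'$ are bounded by $C|t-t'|+\varepsilon_s$, where $\varepsilon_s\to0$. They are therefore equicontinuous on $[0,1]$. Along a subsequence, they converge uniformly there to Lipschitz curves $\gamma$ and $\pi$. We have $\gamma(0)=\bar x$ and $\gamma(t)\in\Omega$, and each component of $\pi$ is nondecreasing.

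Sum (8) and pass to the limit. The errors disappear because $\sum_k\alpha_k\zeta^k$ converges. The last term is a Stieltjes integral whose integrands converge uniformly to the continuous function $\nabla c\circ\gamma$, and whose monotone integrators converge uniformly to $\pi$. After differentiating the resulting integral equation, we obtain

$$\gamma'(t)=-\nabla f(\gamma(t))-\nabla c(\gamma(t))\pi'(t),\qquad\pi'(t)\ge0,\qquad\text{for almost every }t. \tag{11}$$

Suppose that $g_j(\gamma(t))<0$. Since the penalty parameters diverge and the estimates are bounded, $\mu_j^i=0$ for all large $s$ and all $i$ with $t_i-t_{k_s}$ in a fixed neighborhood of $t$ in $[0,1]$. The corresponding component of $\pi$ is then constant near $t$. As $h$ vanishes on $\Omega$, it follows that

$$\pi_j'(t)\,c_j(\gamma(t))=0\qquad\text{for all }j\text{ and almost every }t. \tag{12}$$

Each function $c_j\circ\gamma$ is nonpositive. Its derivative therefore vanishes at any interior zero at which it exists. By (11) and (12),

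$$(f\circ\gamma)'(t)=-\|\gamma'(t)\|^2\qquad\text{for almost every }t.$$

If $f(\gamma(t))\ge f(\bar x)$ for some $t>0$, then $\gamma$ is constant on $[0,t]$, and (11)–(12) are the KKT conditions at $\bar x$. We have shown that

$$\bar x\text{ is not KKT}\quad\Longrightarrow\quad f(\gamma(t))<f(\bar x)\ \text{ for all }t\in(0,1]. \tag{13}$$

Since $\gamma$ stays in $\Omega$, item 2 follows.

For item 3, suppose that $\{f(x^k)\}$ does not converge. Choose

$$\liminf_kf(x^k)<a<a'<\limsup_kf(x^k)$$

such that $a$ is not the value of $f$ at a KKT point in $\Omega$. There are indexes $k_s<l_s$, with $k_s\to\infty$, for which

$$f(x^{k_s})\le a<f(x^i)\quad(k_s<i\le l_s),\qquad f(x^{l_s})>a'.$$

We may assume that $x^{k_s}\to\bar x$. By (10), $\|x^{k+1}-x^k\|\to0$, so $f(\bar x)=a$ and $\bar x$ is not KKT. The distances $\|x^{l_s}-x^{k_s}\|$ are bounded away from zero. By (10) again, so are the times $t_{l_s}-t_{k_s}$ for large $s$. Hence $f(\gamma(t))\ge a$ for small $t>0$, contradicting (13). Thus $\{f(x^k)\}$ converges, $f$ is constant on $\Omega$, and item 2 applies to every point of $\Omega$.

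Finally, by Carathéodory's theorem, a KKT point has multipliers supported on a set $J$ of constraints with linearly independent gradients. It is then a critical point of $f$ on the manifold where $c_j=0$ for $j\in J$ and these gradients are independent. There are finitely many such manifolds, each of dimension at most $n$. For $C^n$ data, Sard's theorem shows that the corresponding critical values have measure zero. ∎

### 3.2. Feasibility of the accumulation points

Algorithm 1 is allowed to ignore a constraint forever, so feasibility needs a further hypothesis. Call $\alpha_k\rho_i^k$, or $\alpha_k\sigma_j^k$, the *weight* of a selected constraint at iteration $k$.

**Theorem 3.2.** *Suppose that $X$ is nonempty and compact and that all its points are quasi-normal. Fix $\theta$, $M$, a bound on the errors $\zeta^k$, and a number $w>0$. There is $\eta>0$ with the following property.*

*Assume that $\operatorname{dist}(x^0,X)\le\eta$ and that the iterations can be divided into consecutive finite blocks such that*

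1. *in every block, each constraint receives total weight at least $w$;*
2. *the sums of the stepsizes over the blocks are at most $\eta$ and tend to zero.*

*Then $\{x^k\}$ is bounded and $\Phi(x^k)\to0$. If Assumption A also holds, Theorem 3.1 applies.*

The blocks may have any lengths and any internal order.

*Proof.* Take $r,\kappa$ from Corollary 2.6 with $Z=X$, and let $U=\{x\mid\operatorname{dist}(x,X)\le r+\kappa r\}$. Let $C_0$ satisfy (9) on $U$, and let $G$ be a Lipschitz constant for all $c_j$ on $U$. By compactness, there is $\varepsilon\in(0,r/2]$ such that

$$x\in U,\ \ \Phi(x)\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(x,X)\le r. \tag{14}$$

Put $C_1=\kappa(G+1/w)$ and $C_2=(2+G\kappa)C_0$. Fix an integer $P\ge2(1+G\kappa)C_1$, and choose $\eta\in(0,r]$ with $G\eta\le\varepsilon$ and $C_2P\eta\le\varepsilon/2$.

Group the blocks into rounds of $P$ consecutive blocks. Consider a round that leads from $x^k$ to $x^l$, and assume that $x^k\in U$ and $\Phi(x^k)\le\varepsilon$. This holds for the first round. Let $S\le P\eta$ be the sum of its stepsizes, and put $\beta=\Phi(x^k)+C_0S\le2\varepsilon\le r$. By (9), (14), Corollary 2.6, and induction on the index, the points $x^k,\dots,x^l$ lie in $U$ and

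$$\sum_{i=k}^{l-1}\big(\|\nu^i\|_1+\|x^{i+1}-x^i\|\big)\le\kappa\beta. \tag{15}$$

Some block contributes at most $\kappa\beta/P$ to this sum. Let $x^{k'}$ be its first point, and put $\Delta=\Phi(x^{k'})-G\kappa\beta/P$. If $\Delta>0$, a most violated component of $c$ at $x^{k'}$ stays at least $\Delta$ throughout the block. Hypothesis 1 then gives $w\Delta\le\kappa\beta/P$. In either case,

$$\Phi(x^{k'})\le C_1\beta/P\le\varepsilon .$$

We may therefore apply Corollary 2.6 again, starting at $x^{k'}$. It yields

$$\Phi(x^l)\le(1+G\kappa)\big(\Phi(x^{k'})+C_0S\big)\le\tfrac12\Phi(x^k)+C_2S\le\varepsilon .$$

So the argument applies to every round, and the sequence stays in $U$. Since $S\to0$, the last display shows that the infeasibility at the beginning of the rounds tends to zero. Within a round, (15) gives $\Phi(x^i)\le\Phi(x^k)+G\kappa\beta$. Hence $\Phi(x^i)\to0$. ∎

## 4. Relations with other constraint qualifications

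For the usual safeguarded method, quasi-normality can be replaced by the error bound condition [3] or by PAKKT-regular [2]. Neither replacement is possible in Theorem 3.1.

In both examples below, $\theta\in(0,2)$ is arbitrary, $M=0$, and $\zeta^k=0$. Every constraint is selected at every iteration, with weight bounded away from zero.

*Example 1* (the error bound condition does not suffice, even for quadratic constraints). Consider

$$\min_x\ -x_1+2x_2\quad\text{subject to}\quad x_2=0,\quad x_1x_2=0 .$$

Here $\operatorname{dist}(x,X)=|x_2|\le\Phi(x)$. Put $a=\theta/4$ and, for $k\ge8/\theta$, take

$$x^k=\Big(\frac1k,-\frac1k\Big),\qquad\alpha_k=\frac ak,\qquad\alpha_k\rho_1^k=a,\qquad\alpha_k\rho_2^k=k^2\Big(a+\frac1{k+1}\Big).$$

Assumption A holds, and the left-hand side of (7) equals $3a+2/(k+1)\le\theta$. Step 3 gives

$$x^k+\frac ak(1,-2)+\frac ak(0,1)+\frac1k\Big(a+\frac1{k+1}\Big)(-1,1)=x^{k+1}.$$

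Thus the method converges to the origin. This point is feasible but not KKT, because both constraint gradients have zero first component there.

*Example 2* (PAKKT-regular does not suffice, and the limit need not be AKKT). Define $\psi(0)=0$ and

$$\psi(u)=|u|^{\theta/8}\exp\Big(-\frac1{u^2}+\frac1{2\pi}\sin\frac{2\pi}{u^2}\Big)\qquad(u\ne0).$$

This function is of class $C^\infty$, and all its derivatives vanish at zero. Consider

$$\min_x\ x_1\quad\text{subject to}\quad h_1(x)=x_2e^{-x_1}=0,\quad h_2(x)=\psi(h_1(x))=0 .$$

At every point, the constraint gradients span the line generated by $\nabla h_1(x)\ne0$. This line varies continuously. So the origin is AKKT-regular, and hence PAKKT-regular [2, Theorem 3.2]. The error bound condition also holds there.

For $k\ge1$, let $s_k=(-1)^k/\sqrt k$ and $d_k=s_k-s_{k+1}$. Then $1<d_k/s_k<2$. Since $s_k^{-2}$ is an integer, $\psi'(s_k)/\psi(s_k)=\theta/(8s_k)$. Take

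$$x^k=(0,s_k),\qquad\alpha_k=s_kd_k,\qquad\alpha_k\rho_1^k=\frac\theta4,\qquad\alpha_k\rho_2^k=\frac{d_k-\theta s_k/4}{\psi(s_k)\psi'(s_k)} .$$

We have $1/k<\alpha_k<2/k$ and

$$\alpha_k\rho_2^k\,\psi'(s_k)^2=\frac\theta8\Big(\frac{d_k}{s_k}-\frac\theta4\Big)\in\Big(\frac\theta{16},\frac\theta4\Big).$$

As $\psi'(s_k)\to0$, Assumption A holds. Moreover, $\nabla h_1(x^k)=(-s_k,1)$ has squared norm at most $2$, so (7) holds. Step 3 gives

$$(0,s_k)-\alpha_k(1,0)-d_k(-s_k,1)=(0,s_{k+1}).$$

The method again converges to the origin, which is not KKT. An AKKT point that is AKKT-regular is a KKT point. Hence the origin is neither AKKT nor PAKKT.

## 5. Conclusions and future work

Quasi-normality is exactly the condition under which all stable external penalty steps near a feasible point share a Lipschitz merit function that pays for their multipliers. This extends the sign control of [2] from single points to trajectories. It also yields KKT convergence, under the hypotheses of section 3, for a method that never solves a subproblem. The two weaker CQs that suffice for the usual safeguarded method do not suffice for this one.

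Several questions remain. The necessity in Theorem 2.5 concerns the multiplier estimate, and we have not identified the weakest CQ for the KKT conclusion alone. Example 2 uses a flat function, and we do not know whether PAKKT-regular suffices for analytic constraints. Finally, the constants built in Lemma 2.4 grow exponentially with $n$. Better estimates for structured constraints would be needed for useful complexity bounds.

## References

[1] R. Aharoni, P. Duchet, and B. Wajnryb, *Successive projections on hyperplanes*, J. Math. Anal. Appl., 103 (1984), pp. 134–138.

[2] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin, *A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences*, SIAM J. Optim., 29 (2019), pp. 743–766.

[3] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin, *Primal-dual global convergence of an augmented Lagrangian method under the error bound condition*, Optimization Online, 2025, revised 2026.

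[4] R. Andreani, G. Haeser, M. L. Schuverdt, and L. D. Secchin, *A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences*, Optimization Online, 2024.

[5] R. Andreani, J. M. Martínez, and M. L. Schuverdt, *On the relation between constant positive linear dependence condition and quasinormality constraint qualification*, J. Optim. Theory Appl., 125 (2005), pp. 473–485.

[6] H. H. Bauschke and T. T. Tung, *On a result by Meshulam*, arXiv:2506.22553.

[7] M. Benaïm, J. Hofbauer, and S. Sorin, *Stochastic approximations and differential inclusions*, SIAM J. Control Optim., 44 (2005), pp. 328–348. (The limit-curve and Sard arguments that follow (10) adapt the method of this paper and of [9].)

[8] M. N. Dao and H. M. Phan, *Linear convergence of projection algorithms*, Math. Oper. Res., 44 (2019), pp. 715–738.

[9] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020), pp. 119–154.

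[10] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[11] C. S. Güntürk and N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements*, arXiv:1901.07516.

[12] M. R. Hestenes, *Optimization Theory: The Finite Dimensional Case*, John Wiley, New York, 1975.

[13] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[14] C. Kanzow and J. Krüger, *Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization*, arXiv:2606.25567.

[15] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, Tokyo, 1996.

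[16] R. Meshulam, *On products of projections*, Discrete Math., 154 (1996), pp. 307–310.

[17] L. Minchenko and A. Tarakanov, *On error bounds for quasinormal programs*, J. Optim. Theory Appl., 148 (2011), pp. 571–579.

[18] A. Nedić, *Random algorithms for convex minimization problems*, Math. Program., 129 (2011), pp. 225–253.

[19] D. Reem and Y. Censor, *On the boundedness of infinite products of relaxed projections: Perturbations resilience and dynamic string-averaging*, arXiv:2607.25797.

[20] M. Wang and D. P. Bertsekas, *Stochastic first-order methods with random constraint projection*, SIAM J. Optim., 26 (2016), pp. 681–717.
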